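# STaR-Codes: Recalculated Targets for Optimal Error Exponents with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can the error probability of a fixed-length code decay when the sender observes the channel outputs? The question goes back to Berlekamp's 1964 thesis. Even for the binary symmetric channel, the answer has been known only at rate zero and above a threshold rate. The classical feedback codes can be read as betting schemes in which every candidate message uses a bet fixed in advance. We replace that bet by a target recalculation resembling the one that Voráček and Orabona introduced for confidence intervals: targets are recomputed in every round, and a message that has passed its target leaves the surplus unstaked. The resulting code attains the optimal exponent at every rate, for every channel that is symmetric under permutations of its inputs. For binary inputs this holds for every list size. The same code also gives the optimal rate against adversarial errors, for binary list decoding and for unique decoding over any alphabet.

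## 1 Introduction

Feedback does not increase the capacity of a memoryless channel, but it can make errors much rarer. We ask by how much when the number of channel uses is fixed.

A channel has inputs $1,\dots,q$ and output densities $W_1,\dots,W_q$ with respect to a $\sigma$-finite measure $\nu$. We call it *symmetric* if, for every permutation $\sigma$ of the inputs, some $\nu$-preserving bijection of the outputs carries each $W_x$ to $W_{\sigma(x)}$. Examples are the binary symmetric channel (BSC), the binary-input Gaussian channel, and the $q$-ary symmetric channel. We assume that $W_1$ and $W_2$ are neither equal nor mutually singular. Logarithms are natural, and $C$ denotes the capacity.

The sender holds a uniform message $i\in\{1,\dots,M\}$ and transmits $f_t(i,y_1,\dots,y_{t-1})$ in round $t$. After $n$ rounds, the receiver lists at most $L$ messages and errs if $i$ is missing. Ordinary decoding is the case $L=1$. Let $P(n,M,L)$ be the infimum of the error probability over all codes. We want the *reliability function*

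$$E(R)=\lim_{n\to\infty}-\frac1n\log P\big(n,\lceil e^{nR}\rceil,L\big),\qquad 0<R<C.$$

We treat two cases, with the following constants.

| Case | $N$ | $s$ | weights $w_1,\dots,w_{L+1}$ |
|---|---|---|---|
| $q=2$, $L\ge1$ | $2^{L+1}-1$ | $(2^L-1)/N$ | $w_j=2^{j-1}/N$ |
| $q\ge3$, $L=1$ | $2$ | $1/2$ | $w_1=w_2=1/2$ |

For $\rho\ge0$ we always write $\kappa=1+\rho$, and we define

$$E_0(\rho)=-\log\int\Big(\frac1q\sum_xW_x^{1/\kappa}\Big)^{\kappa}d\nu,\qquad \mu(t)=\int W_1^{1-t}W_2^{t}\,d\nu,\qquad F=-\log\mu(s).$$

**Contributions.** We introduce a feedback code, the STaR-Code, and use it to prove that

$$E(R)=\max_{\rho\ge0}\big\{\min(E_0(\rho),F)-\rho R\big\}.\tag{1}$$

For the BSC with $L=1$, this says that Berlekamp's straight-line converse is tight at every rate. We also find the optimal rate against a fraction $\tau$ of adversarial errors in both cases of the table. In particular, the list-decoding radius of binary feedback codes is $(2^L-1)/(2^{L+1}-1)$ for every $L$. For $q\ge3$, feedback codes reach the Hamming bound for every $\tau\le1/q$.

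## 2 Related Work

The converse side is classical. Dobrushin [6] showed that the sphere-packing bound $\sup_\rho\{E_0(\rho)-\rho R\}$ remains valid with feedback on symmetric channels. Berlekamp [2] found the zero-rate exponent of the BSC, and Burnashev [4] later gave another proof. The two bounds can be joined by a straight line [2, 15].

On the coding side, Horstein [10] proposed splitting the posterior evenly in each round. Zigangirov [19] split a tilted posterior instead. His code is optimal for the BSC at rate zero and above a threshold rate. D'yachkov [7] extended the method to other channels, Burnashev [3] improved it at low rates, and Nakiboğlu and Zheng [14] simplified and extended the analysis. These are the works closest to ours. To our knowledge, a gap has remained at low positive rates.

For adversarial errors, the binary case with $L=1$ was solved by Berlekamp [2] and Zigangirov [20]. For $q\ge3$, Ahlswede, Deppe and Lebedev [1] obtained the optimal rate for $\tau\ge1/q$ and at isolated smaller values of $\tau$. For binary lists, Gupta and Zhang [9] proved that the radius is at most $s$ and that this is attained for $L=2$, leaving larger lists open.

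Our design resembles the STaR (Sequential Target-Recalculating) bets of Voráček and Orabona [17]. Their bettor re-solves its planning problem after each observation and stops once the target is met. Horizon-aware betting was developed further in [12, 16]. Wagner, Shende and Altuğ [18] use a related switch between timid and bold signalling to improve second-order rates near capacity. Technically, our potential is an infimal convolution, a standard regularization [11, 13].

## 3 A Penalty Game

We start with a game that isolates the difficulty. There are $M$ candidates. In each of $n$ rounds we divide them into two groups, and an opponent gives one penalty point to every member of one group. We want the second-lowest total to be large.

**Scenario 1, $M=2$:** We always separate the two candidates, and one of them collects at least $n/2$ points.

**Scenario 2, $M=3$:** No even split exists. We isolate the candidate with the fewest points, which keeps the other two within one point of each other. The sum of the totals grows by at least one per round, so we secure $(n-1)/3$ points. The opponent can hold us to $\lceil n/3\rceil$.

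**Scenario 3, $M$ very large:** Give a candidate with $d$ points the wealth $e^{-\theta d}$. While each candidate owns a tiny share, we can divide the wealth almost evenly. The total then shrinks by a factor close to $(1+e^{-\theta})/2$, whatever the opponent does.

These scenarios suggest three rules.

- Poor candidates should bet, meaning that their wealth reacts exponentially to each outcome.
- Rich candidates cannot be divided evenly. They should stop betting and keep a fixed weight, as in the plain sum of Scenario 2.
- Who counts as rich must be recalculated as the game proceeds.

## 4 Feedback Codes by Betting

Let $M>L$. Until Appendix A, assume that the densities are positive and that $|\log(W_x/W_{x'})|\le D$.

The *score* $\ell_i$ of message $i$ is the log-likelihood of the outputs seen so far. We write $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ for the sorted entries of a vector. A *split* assigns an input $x(i)$ to each message. After output $y$, the scores become $\ell^y_i=\ell_i+\log W_{x(i)}(y)$. Both parties know the scores, because of the feedback.

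**Definition 1 (Potential).** A Borel function $\Psi:\mathbb R^M\to\mathbb R$ is a potential with slack $b$ and gain $G$ if, for every $\ell$,

$$\log\sum_{j>L}e^{\ell_{(j)}}\le\Psi(\ell)+b\qquad\text{and, for some split,}\qquad\int e^{\Psi(\ell^y)}\,d\nu(y)\le e^{\Psi(\ell)-G}.$$

**Proposition 1.** If such a potential exists, then $P(n,M,L)\le M^{-1}e^{\Psi(0)+b-nG}$.

*Proof.* In each round use the first split, in a fixed order, that satisfies the second inequality. At the end, list the $L$ highest scores. The error probability is $M^{-1}\int\sum_{j>L}e^{\ell_{(j)}}d\nu^n$. Apply the first inequality, and integrate out $y_n,\dots,y_1$ with the second. ∎

### 4.1 Constant Bets and Recalculated Targets

The tilted posterior corresponds to $\Psi(\ell)=\kappa\log\sum_ie^{\ell_i/\kappa}$. Message $i$ has wealth proportional to $e^{\ell_i/\kappa}$, so it always uses the bet $1/\kappa$. If the wealth could always be divided into $q$ equal parts, the gain would be $E_0(\rho)$, and we would reach the sphere-packing bound at all rates. Scenario 2 shows why this fails.

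Up to an additive constant, this potential equals $\min_{z\in\mathbb R}\{z+\sum_i\kappa\eta\, e^{(\ell_i-z)/\kappa}\}$, for any $\eta\in(0,1]$. We make two changes to this expression. Each message gets its own target score $z_i$, and the exponential is flattened above the target. Let

$$\varphi(v)=\kappa\eta\cdot\begin{cases}e^{v/\kappa},&v\le0,\\ 1+v/\kappa+v^2/(2\kappa^2),&v\ge0,\end{cases}\qquad U(z)=\sum_{j=1}^{L+1}w_jz_{(j)},$$

and from now on let

$$\Psi(\ell)=\min_{z\in\mathbb R^M}\Big\{U(z)+\sum_{i=1}^M\varphi(\ell_i-z_i)\Big\}.\tag{2}$$

Given a minimizer $z$, the *wealth* of message $i$ is $\pi_i=\varphi'(\ell_i-z_i)>0$. A message meets its target exactly when its wealth reaches $\eta$. Since $\varphi''=\min(\varphi',\eta)/\kappa$, wealth above $\eta$ is not staked. Integrating $(\log\varphi')'\le1/\kappa$ and $\varphi''\le\eta/\kappa$ gives, for all real $v$ and $d$,

$$\varphi(v+d)-\varphi(v)\le\kappa\varphi'(v)\,(e^{d/\kappa}-1),\tag{3}$$

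$$\varphi(v+d)-\varphi(v)\le\varphi'(v)\,d+\eta d^2/2.\tag{4}$$

The flattening costs a slack that does not depend on $M$.

**Proposition 2.** We have $\Psi(0)\le\kappa\log M+\kappa\eta$, and $\log\sum_{j>L}e^{\ell_{(j)}}\le\Psi(\ell)+\kappa/\eta$ for every $\ell$.

*Proof.* For the first claim, set every $z_i=\kappa\log M$ and use $\sum_jw_j=1$.

For the second, we first show that

$$p\,(v-\kappa\log p)\le\varphi(v)+\kappa p/\eta\qquad\text{for }p\in(0,1],\ v\in\mathbb R.\tag{5}$$

Put $u=v/\kappa$, and recall that $p\log(t/p)\le t$ for $t>0$. If $u\le0$, this gives $p(u-\log p)\le\eta e^u+p\log(1/\eta)$. If $u>0$, it gives $-p\log p\le\eta+p\log(1/\eta)$, and we add $pu\le\eta u^2/2+p/(2\eta)$. In both cases (5) follows from $\log(1/\eta)\le1/(2\eta)$.

Now fix any $z$, and let $S$ index $L$ largest entries of $z$. Put $Z=\sum_{i\notin S}e^{\ell_i}$ and $p_i=e^{\ell_i}/Z$. Every $i\notin S$ has $z_i\le z_{(L+1)}\le U(z)$. Since $\kappa\ge1$,

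$$\log Z-U(z)\le\sum_{i\notin S}p_i(\ell_i-z_i-\kappa\log p_i)\le\sum_i\varphi(\ell_i-z_i)+\kappa/\eta.$$

Finally, $Z\ge\sum_{j>L}e^{\ell_{(j)}}$. ∎

Re-solving (2) in each round guarantees that the wealth can always be divided reasonably well.

**Proposition 3.** The minimum in (2) is attained. For any minimizer, $\sum_i\pi_i=1$, and there is a split in which each of the $q$ groups has wealth at most $1-s$.

*Proof.* With $t=\min_iz_i$, the objective is at least $w_1(\max_iz_i-t)+t+\varphi(\min_i\ell_i-t)$. This tends to infinity with $\|z\|$, so a minimizer exists. Shifting all targets together shows that $\sum_i\pi_i=1$.

Set $w_j=0$ for $j>L+1$. Fix $i$, and let $B_i=\{j:z_j>z_i\}$ and $k=|B_i|$. Shifting the targets in $B_i$ by a small $t$ of either sign changes $U$ by $t(w_1+\dots+w_k)$. Raising $z_i$ alone by a small $t>0$ changes $U$ by $tw_{k+1}$. Optimality therefore gives

$$\pi(B_i)=w_1+\dots+w_k,\qquad\pi_i\le w_{k+1}.$$

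If $q\ge3$, every $\pi_i$ is at most $1/2$. Take the longest prefix of messages with wealth at most $1/2$ as one group, the next message as a second group, and the rest as a third.

If $q=2$, then $w_{k+1}\le1/N+w_1+\dots+w_k$, so $\pi_i\le1/N+\pi(B_i)$. Place the messages in order of increasing target, each into the currently lighter group. We claim that the difference $d\ge0$ between the groups never exceeds $1/N$ plus the unplaced wealth. Let $r$ be the wealth still unplaced after $i$ is placed. Then $r\ge\pi(B_i)$, and by induction the new difference satisfies

$$|d-\pi_i|\le\max(d-\pi_i,\pi_i)\le1/N+r.$$

At the end, the heavier group has wealth at most $(1+1/N)/2=1-s$. ∎

## 5 STaR-Code Algorithm

We first explain informally, for $q=2$, why these pieces suffice. Divide the wealth as evenly as possible. If the two groups are nearly equal, (3) gives the gain $E_0(\rho)$ of the constant bet.

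Otherwise the heavier group contains no poor message, because moving one would improve the balance. It therefore consists of a few rich messages, which have almost stopped betting. By (4), the potential moves almost linearly. The gain is then about $-\log\mu(a)$, where $a$ is the wealth of the lighter group. Proposition 3 gives $a\ge s$, so this gain is at least $F$.

> **Algorithm 1: STaR-Code**
>
> **Require:** $n$, $M$, $\rho$. Set $\eta=n^{-2/3}$ and $\ell=0$.
>
> For $t=1,\dots,n$:
> 1. Recalculate the targets $z$ by solving (2), and set $\pi_i=\varphi'(\ell_i-z_i)$.
> 2. Among the splits whose group wealths $a_1,\dots,a_q$ are all at most $1-s$, take one that minimizes $\sum_xa_x^2$.
> 3. Send the input assigned to the true message, observe the output, and update $\ell$.
>
> **Output:** the $L$ messages with the highest scores.

The next lemma makes the informal argument exact.

**Lemma 4 (One round).** For the split in Step 2, let $a_{\min}=\min_xa_x$, and put

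$$H=\{x:a_x>a_{\min}+\sqrt\eta\},\qquad k=|H|<q,\qquad m=\sum_{x\in H}a_x.$$

Then

$$m\le1,\qquad\frac{1-m}{q-k}\le a_x\le1-s\quad(x\in H).\tag{6}$$

Suppose that $\ell'_i=\ell_i+\delta_{x(i)}$, where $|\delta_x-\delta_{x'}|\le D$ for all $x,x'$. With $c=\kappa\log\big(\frac1{q-k}\sum_{x\notin H}e^{\delta_x/\kappa}\big)$, we have

$$\Psi(\ell')-\Psi(\ell)\le\sum_{x\in H}a_x\delta_x+(1-m)c+(\kappa q+D^2)\sqrt\eta.\tag{7}$$

*Proof.* Every group in $H$ is heavier than every group outside it, which gives (6).

A message in group $x$ has $\pi_i\ge a_x-a_{\min}$. Otherwise, moving it to a lightest group would lower $\sum_xa_x^2$ without raising the largest group wealth. Hence the groups in $H$ contain at most $\eta^{-1/2}$ messages in total.

As in [17], the recalculated solution is at least as good as the old plan. We therefore bound $\Psi(\ell')$ by using the targets $z_i+c$, which raise $U$ by $c$.

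Since $|\delta_x-c|\le D$, inequality (4) shows that the groups in $H$ add at most $\sum_{x\in H}a_x(\delta_x-c)+D^2\sqrt\eta/2$.

By (3), the other groups add at most $\kappa\sum_{x\notin H}a_x(e^{(\delta_x-c)/\kappa}-1)$. The exponentials sum to $q-k$, so we may replace $a_x$ by $a_x-a_{\min}\in[0,\sqrt\eta]$ without changing this sum. It is thus at most $\kappa q\sqrt\eta$. Adding the three contributions proves (7). ∎

**Theorem 5.** For every symmetric channel, in both cases of the table, and for every $0<R<C$, the limit $E(R)$ exists and is given by (1). If moreover $|\log(W_x/W_{x'})|\le D$, then

$$P(n,M,L)\le M^\rho\exp\Big(-n\min(E_0(\rho),F)+\big(\kappa(q+2)+D^2\big)n^{2/3}\Big)\tag{8}$$

for all $\rho\ge0$ when $q=2$, and for all $\rho\ge1$ when $q\ge3$.

Appendix A contains the proof.

**Corollary 6.** Consider the BSC with crossover probability $p\in(0,1/2)$, let $\bar p=1-p$, and take $L=1$. Let $\rho^*$ solve

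$$2^{-\rho}\big(p^{1/(1+\rho)}+\bar p^{\,1/(1+\rho)}\big)^{1+\rho}=p^{1/3}\bar p^{\,2/3}+p^{2/3}\bar p^{\,1/3}.$$

For $R\ge E_0'(\rho^*)$, the reliability function equals the sphere-packing exponent. For smaller rates,

$$E(R)=-\log\big(p^{1/3}\bar p^{\,2/3}+p^{2/3}\bar p^{\,1/3}\big)-\rho^*R.$$

Lemma 4 holds for each output separately, so it also applies to adversarial errors. Let the outputs lie in $\{1,\dots,q\}$, and let $d_i$ count the rounds in which the output differs from the input assigned to message $i$. Let $M(n,\tau)$ be the largest size of a feedback code for which every output sequence leaves at most $L$ messages with $d_i\le\tau n$.

**Theorem 7.** Let $A(\theta)=\log\frac{q}{1+(q-1)e^{-\theta}}$. In both cases of the table, for $0<\tau<s$,

$$\lim_{n\to\infty}\frac1n\log M(n,\tau)=\max_{\theta\ge0}\big\{\min(A(\theta),s\theta)-\tau\theta\big\}>0.\tag{9}$$

For $\tau>s$, we have $M(n,\tau)<N$ for all large $n$.

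Appendix B contains the proof.

Algorithm 1 shares two features with [17]: re-solving in every round, and not staking wealth beyond the target. It uses the horizon only through $\eta$. The count of remaining rounds enters instead in the opponent's strategy of Lemma 9. We make no claim of computational efficiency, since the algorithm tracks all $M$ scores.

## 6 Examples

We evaluate the formulas in a few cases and compare them with known results.

- **Very noisy BSC.** As $p\to1/2$, we have $E_0(\rho)\sim C\rho/(1+\rho)$ and $F\sim C(1-N^{-2})$. In this limit, the sphere-packing bound is attained down to rate $C/N^4$. For $L=1$ that rate is $C/81$, and below it $E(R)\sim8C/9-8R$. Without feedback, the corresponding rate is $C/4$.
- **Binary erasure channel.** Here $F=\lim_{\rho\to\infty}E_0(\rho)$. We recover the known fact that feedback attains the sphere-packing bound at all rates.
- **Binary adversarial errors.** For $L=1$, the linear part of (9) is $(1-3\tau)\log\frac{1+\sqrt5}2$, as in [2, 20]. The radii for $L=2,3,4$ are $3/7$, $7/15$ and $15/31$. The first of these is the result of [9].
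- **Adversarial errors with $q\ge3$.** The two terms in the minimum cross at $\theta=2\log(q-1)$. For $1/q\le\tau<1/2$, the rate is $(1-2\tau)\log(q-1)$, as in [1]. For every $\tau\le1/q$, it is the Hamming bound $\log q-h(\tau)-\tau\log(q-1)$, where $h$ is the binary entropy.

**Conclusions:** A constant bet loses reliability when a few messages hold most of the wealth. Recalculating the targets and leaving the surplus unstaked removes all of the avoidable loss in the exponent, which determines the reliability function of symmetric channels with feedback. We do not settle asymmetric channels, or list decoding with three or more inputs.

## A Proof of Theorem 5

We need one lemma for the code and four for the converse. Throughout, $\log\mu$ is convex on $(0,1)$ and symmetric about $1/2$, so it is nonincreasing on $(0,1/2]$. Our assumptions on the channel give $0<F<\infty$.

**Lemma 8.** Suppose that the densities are positive, and that $q=2$ or $\kappa\ge2$. Let $H$ be a set of $k<q$ inputs, and let $(a_x)_{x\in H}$, with sum $m$, satisfy (6). Put $g_H=\big(\frac1{q-k}\sum_{x\notin H}W_x^{1/\kappa}\big)^\kappa$. Then

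$$\Gamma:=\int g_H^{1-m}\prod_{x\in H}W_x^{a_x}\,d\nu\le e^{-\min(E_0(\rho),F)}.$$

*Proof.* If $k=0$, then $\Gamma=e^{-E_0(\rho)}$. If $q=2$ and $H=\{x\}$, then $1-a_x\in[s,1/2]$, and $\Gamma=\mu(1-a_x)\le\mu(s)$.

For $q\ge3$ we use induction on $k$. The integral is convex in $(a_x)$, so it suffices to check the vertices of the polytope (6).

Suppose that $a_x=(1-m)/(q-k)$ for some $x\in H$. The weighted AM–GM inequality gives $W_x^{a_x}g_H^{1-m}\le g_{H\setminus\{x\}}^{1-m+a_x}$. The remaining coordinates satisfy (6) for $H\setminus\{x\}$, with the same lower bound, so the induction hypothesis applies.

At any other vertex, all $a_x$ are positive, and at least $k$ of the constraints $a_x\le1/2$ and $m\le1$ are tight. This forces $k\le2$ and every $a_x=1/2$. If $k=2$, then $\Gamma=\mu(1/2)$. If $k=1$, then Jensen's inequality and $\kappa\ge2$ give $g_H^{1/2}\le\frac1{q-1}\sum_{x\notin H}W_x^{1/2}$, so $\Gamma\le\mu(1/2)$. ∎

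Next comes the opponent's strategy. For $q=2$, the bound is due to Berlekamp [2] when $L=1$ and to Gupta and Zhang [9] in general. We prove the form that we need.

**Lemma 9.** Suppose that $N$ messages are split in each of $n$ rounds, in any adaptive way. After seeing each split, an opponent names a symbol. The opponent can ensure that $L+1$ messages each disagree with the named symbol at most $\lceil sn\rceil$ times.

*Proof.* If $q\ge3$, the opponent follows the two messages alternately.

Let $q=2$. Give each message an integer allowance $e_i$, which drops by one at each disagreement, and let $r$ be the number of remaining rounds. We prove the following claim by induction on $k$: if $2^{k+1}-1$ messages satisfy

$$e_i\le r\ \text{ for all }i,\qquad\sum_ie_i\ge(2^k-1)r,$$

then $k+1$ of them can be made to finish with $e_i\ge0$.

For $k=0$, follow the single message. For $k\ge1$, follow the majority as long as every $e_i<r$. At most $2^k-1$ allowances drop per round, so both hypotheses persist. At the latest when $r=0$, some message has $e_i=r$. That message is safe whatever happens later. The other $2(2^k-1)$ allowances sum to at least $(2^k-2)r$. The largest $2^k-1$ of them therefore sum to at least $(2^{k-1}-1)r$, and the induction hypothesis applies to those messages.

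The lemma is the case $k=L$, $r=n$, $e_i=\lceil sn\rceil$. ∎

**Lemma 10.** $P(n,N,L)\ge\exp(-nF-O(\sqrt n))$.

*Proof.* Fix a code, and let $P_i$ be the density of the outputs under message $i$. We construct an auxiliary law $Q$ on the outputs.

Let $q=2$. In round $t$, the past outputs determine a split. Let $b$ be the answer of the opponent in Lemma 9, and let $b'$ be the other symbol. Draw $Y_t$ from $W_b^{1-s}W_{b'}^s/\mu(s)$, and put $Z_t=\log(W_b/W_{b'})(Y_t)$. By symmetry, the conditional law of $Z_t$ does not depend on the past. It has finite variance and mean $\zeta=-(\log\mu)'(s)\ge0$. If $I_{it}$ indicates that message $i$ disagrees with $b$ in round $t$, then

$$\log\frac{P_i}{Q}=-nF+\zeta\Big(sn-\sum_tI_{it}\Big)+\sum_t(s-I_{it})(Z_t-\zeta).$$

The last sum is a martingale with variance $O(n)$. By Chebyshev's inequality, with $Q$-probability at least $1/2$, it is $O(\sqrt n)$ for all $N$ messages. By Lemma 9, the middle term is at least $-\zeta$ for $L+1$ messages.

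Let $q\ge3$. If the two messages use different inputs $x,x'$, draw $Y_t$ from $\sqrt{W_xW_{x'}}/\mu(1/2)$. Otherwise, draw it from their common density. By symmetry, the log-likelihood ratio has conditional mean zero. Hence each $\log(P_i/Q)$ is at least $-nF$ plus a martingale with variance $O(n)$.

In both cases, with $Q$-probability at least $1/2$, there are $L+1$ messages with $P_i\ge Qe^{-nF-O(\sqrt n)}$. The list misses one of them. Integrating and dividing by $N$ proves the lemma. ∎

The last two lemmas are the sphere-packing bound [6] and the product bound [2, 15].

**Lemma 11.** The function $E_0$ is differentiable, and $E_0'(0)=C$. If $\alpha>0$, $\alpha E_0'(\rho)<R$ and $n_1=\lfloor\alpha n\rfloor$, then

$$P\big(n_1,\lceil e^{nR}\rceil,N-1\big)\ge\exp\big(-n_1(E_0(\rho)-\rho E_0'(\rho))-O(\sqrt n)\big).$$

*Proof.* Put $g=(\frac1q\sum_xW_x^{1/\kappa})^\kappa$, and on $\{g>0\}$ define

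$$Q=ge^{E_0(\rho)},\qquad V_x=Q\,(W_x/g)^{1/\kappa}.$$

The $V_x$ average to $Q$, so by symmetry each is a probability density, and $V_x/Q\le q$. Differentiation under the integral, justified by this bound and by $g\le\sum_xW_x$, gives $E_0'(\rho)=\int V_x\log(V_x/Q)\,d\nu$. At $\rho=0$ this is the capacity.

Run any code over the channel $V$, and let $S=\sum_t\log(V_{X_t}/Q)(Y_t)$. By symmetry, the terms are i.i.d. with mean $E_0'(\rho)$ and finite variance. For a suitable constant $K$, the event $T=\{|S-n_1E_0'(\rho)|\le K\sqrt n\}$ therefore has probability at least $3/4$.

Under $Q^{\otimes n_1}$, the outputs are independent of the message. By a change of measure, the $V$-probability of $T$ together with correct decoding is at most

$$(N-1)\,e^{n_1E_0'(\rho)+K\sqrt n-nR}\to0.$$

So for large $n$, an error occurs together with $T$ with $V$-probability at least $1/2$. On the support of $V_x$ we have $W_x/V_x=e^{-E_0(\rho)}(V_x/Q)^\rho$. Changing the measure from $V$ to $W$ thus multiplies the density by $e^{-n_1E_0(\rho)+\rho S}$, which gives the bound. ∎

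**Lemma 12.** For $M\ge N$, we have $P(n_1+n_2,M,L)\ge P(n_1,M,N-1)\,P(n_2,N,L)$.

*Proof.* Fix a code and its first $n_1$ outputs. Sort the likelihoods as $p_1\ge\dots\ge p_M$, and form consecutive blocks of $N$ messages. On each full block, the remaining rounds form a code for $N$ messages, so the conditional error probabilities sum to at least $NP(n_2,N,L)$. Every likelihood in block $k$ is at least $p_{kN}$, and

$$N\sum_kp_{kN}\ge\sum_{j\ge N}p_j.$$

The integral of the right side over the first $n_1$ outputs is at least $MP(n_1,M,N-1)$. ∎

*Proof of Theorem 5.*

**Bounded likelihood ratios.** Apply Lemma 4 with $\delta_x=\log W_x(y)$, exponentiate, and integrate using Lemma 8. Together with Proposition 2, this shows that $\Psi$ is a potential with slack $\kappa/\eta$ and gain

$$\min(E_0(\rho),F)-(\kappa q+D^2)\sqrt\eta.$$

It is Borel, being an infimum of continuous functions. Proposition 1 with $\eta=n^{-2/3}$ gives (8).

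**General channels.** Let $\bar W=\frac1q\sum_xW_x$, discard the outputs where $\bar W=0$, and put $W_x^\beta=(1-\beta)W_x+\beta\bar W$ for $\beta\in(0,1)$. This channel is symmetric, and its likelihood ratios are at most $q/\beta$.

It can be simulated from $W$: with probability $\beta$, apply the output bijection of a uniformly random permutation. The random choices can be fixed at their best values and built into the code. Hence (8) for $W^\beta$ also bounds the optimal error for $W$. As $\beta\to0$, the values of $E_0(\rho)$ and $F$ for $W^\beta$ converge to those for $W$, by dominated convergence.

For $q\ge3$ and $\rho\le1$, we use instead Gallager's bound $P(n,M,1)\le M^\rho e^{-nE_0(\rho)}$ [8], which needs no feedback. The lower limit of the exponent is therefore at least the right side of (1).

**Converse.** Let $\rho$ attain the maximum in (1). It is positive, because $R<C=E_0'(0)$ and $F>0$. Also $E_0(\rho)\le F$, since otherwise a smaller $\rho$ would do better. The first-order conditions give $E_0'(\rho)\ge R$, with equality unless $E_0(\rho)=F$.

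Put $\alpha^*=R/E_0'(\rho)\in(0,1]$. Apply Lemma 12 with $n_1=\lfloor\alpha n\rfloor$ for $\alpha<\alpha^*$, and bound the two factors by Lemmas 11 and 10. Letting $\alpha\uparrow\alpha^*$, the upper limit of the exponent is at most

$$\alpha^*E_0(\rho)+(1-\alpha^*)F-\rho R.$$

Either $\alpha^*=1$ or $E_0(\rho)=F$, so this equals $E_0(\rho)-\rho R$, the maximum in (1). ∎

Corollary 6 follows because, for the BSC, $E_0$ is concave [8] and increases from $0$ to $-\log\mu(1/2)>F$.

## B Proof of Theorem 7

The function $A$ is bounded and strictly concave, with $A(0)=0$ and $A'(0)=1-1/q>s$. Hence $A(\theta^*)=s\theta^*$ for a unique $\theta^*>0$. For $0<\tau<s$, the maximum in (9) is therefore attained at some $\theta\ge\theta^*$, and it equals $R^*=A(\theta)-\tau\theta>0$. Fix this $\theta$.

**The code.** Run Algorithm 1 with $\kappa=1$ and scores $\ell_i=-\theta d_i$. An output $y$ corresponds to $\delta_x=-\theta\mathbf 1\{x\ne y\}$, so we may take $D=\theta$. We bound the main term $\sum_{x\in H}a_x\delta_x+(1-m)c$ in (7).

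If $y\in H$, this term equals $-\theta(1-a_y)\le-s\theta$.

If $y\notin H$, concavity of the logarithm bounds it by

$$\log\Big(me^{-\theta}+(1-m)e^c\Big)=\log\Big(e^{-\theta}+(1-e^{-\theta})\frac{1-m}{q-k}\Big)\le-A(\theta).$$

The last step uses $(1-m)/(q-k)\le1/q$, which follows from (6).

Summing over the rounds and applying Proposition 2, every output sequence satisfies

$$\ell_{(L+1)}\le\log M-n\min(A(\theta),s\theta)+(q+2+\theta^2)n^{2/3}.$$

At any fixed rate below $R^*$, the right side is less than $-\theta\tau n$ for large $n$. At most $L$ messages then have $d_i\le\tau n$.

**The converse.** We use Berlekamp's volume argument [2]. Let $f=A'(\theta)>0$. By optimality, $f\le\tau$, with equality unless $\theta=\theta^*$. Choose $\alpha\in(0,1]$ with $\tau=\alpha f+(1-\alpha)s$. Then

$$R^*=\alpha\big(A(\theta)-f\theta\big)+(1-\alpha)\big(A(\theta)-s\theta\big)=\alpha I(f),$$

where $I(u)=\sup_{\lambda\ge0}\{A(\lambda)-u\lambda\}$. By Cramér's theorem [5], a $\mathrm{Bin}(r,1-1/q)$ variable is at most $ur$ with probability $e^{-rI(u)+o(r)}$, for $0<u<1-1/q$.

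Consider a code of fixed rate $R>R^*$. By continuity, choose $0<f'<f$ with $\alpha I(f')<R$, and let $n_1=\lfloor\alpha n\rfloor$. If the first $n_1$ outputs are independent and uniform, each message has $\mathrm{Bin}(n_1,1-1/q)$ disagreements. The expected number of messages with at most $f'n_1$ disagreements tends to infinity, so some output prefix leaves at least $N$ of them.

Apply Lemma 9 to $N$ such messages in the remaining rounds. For large $n$, at least $L+1$ of them finish with

$$d_i\le f'n_1+\lceil s(n-n_1)\rceil\le\tau n.$$

This proves (9). The statement for $\tau>s$ follows directly from Lemma 9. ∎
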